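# The first ranks of Bagidis on noisy curves: a square-root law for the bottom-up unbalanced Haar transform under i.i.d. noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bagidis semimetric compares curves through their bottom-up unbalanced Haar expansions, on the premise that the first ranks describe the signal. We determine how far this premise holds for a curve observed at $N$ points with centred i.i.d. noise. If the noise has a bounded moment of order $p>2$, the first $4k$ ranks recover every signal with mean square error at most a constant times its best $k$-piece approximation error, plus a remainder of order $(k/N)^{1/2-1/p-\delta}$, for any $\delta>0$. Exact least squares has remainder at most of order $(k/N)^{1-2/p}$. The square root is unavoidable: once $k$ and $N/k$ exceed constants depending on $\delta$, a two-point noise law depending on $N/k$ forces this exponent up to $\delta$, however many ranks are kept. For a fixed law, finite variance suffices for consistency, and sub-Gaussian tails give the remainder $(k/N)^{1-\delta}$. For independent bounded noise that is not identically distributed, consistency can fail.

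*Keywords:* functional data, semimetric, unbalanced Haar wavelet, bottom-up segmentation, oracle inequality, large deviations

## 1. Introduction

Timmermans, Delsol and von Sachs [1] predict from curves with sharp features by using the Bagidis semimetric [2] in the functional kernel estimator of Ferraty and Vieu [3]. Each curve is expanded in its own unbalanced Haar basis [4], chosen by the bottom-up algorithm of Fryzlewicz [5]. Their rate of convergence is good when a few ranks of this expansion suffice, which they ensure by an assumption on the regression operator. Their simulations suggest that the first ranks do find the features of noisy curves. This paper asks when that is true.

The algorithm starts from single points and repeatedly joins the two adjacent segments whose union increases the residual sum of squares least. It is Ward's method [6] restricted to neighbours, and is also known as bottom-up segmentation [7, 8]. Its analysis is difficult because a long segment may absorb short ones, one after another. It can then move through a jump of the signal without ever producing a large coefficient.

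The closest statistical results avoid this by changing the algorithm. The tail-greedy transform of Fryzlewicz [9], extended to linear trends in [10], performs a fixed proportion of the possible merges at each pass. It is nearly optimal for step signals in Gaussian noise. Acharya, Diakonikolas, Li and Schmidt [11] also merge many pairs at once, with a different criterion, and obtain an error of order $(k/N)^{1/2}\log N$ in sub-Gaussian noise. Großwendt, Röglin and Schmidt [12] show that Ward's method approximates the optimal $k$-means cost on the line within a constant factor. As noted in [11], a constant factor on the residual sum of squares does not imply consistency. We know of no published risk bound for the unmodified algorithm.

We find its worst-case exponent over all i.i.d. noise laws with a given moment bound. This exponent is half of the one guaranteed for least squares. In particular, a bound on the size of the noise does not guarantee a nearly parametric rate, although each fixed bounded law has one.

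Section 2 describes the transform and the model. Section 3 states the results and the ideas behind them, and Section 4 draws consequences for Bagidis. All proofs are in Appendix A.

## 2. Statistical framework

### 2.1. The bottom-up unbalanced Haar transform

Intervals are sets of consecutive points of $\{1,\dots,N\}$. For $v\in\mathbb R^N$, we write $\bar v_X$ for its mean on $X$, $\|v\|$ for its Euclidean norm and $\|v\|_X$ for its norm on $X$. The *detail* of two adjacent intervals is

$$d_v(X,Y)=\Big(\frac{|X||Y|}{|X|+|Y|}\Big)^{1/2}(\bar v_X-\bar v_Y).$$

It is the scalar product of $v$ with an unbalanced Haar wavelet.

Let $\chi$ be the observed curve and $\mathcal P_N$ the partition into single points. The partition $\mathcal P_{m-1}$ is obtained from $\mathcal P_m$ by merging two adjacent *blocks* with the smallest $|d_\chi|$. Ties are broken by any measurable rule. The wavelets of the successive merges are orthonormal.

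In the Bagidis signature, rank $0$ records the mean of $\chi$. Rank $j\ge1$ records the breakpoint and the detail of the merge that leads to $\mathcal P_j$. The first $m$ ranks therefore determine

$$\hat f_m=\Pi_m\chi,$$

where $\Pi_m$ averages over the blocks of $\mathcal P_m$.

### 2.2. The observation model

*About the curve.* We observe $\chi=f+\varepsilon$, where $f\in\mathbb R^N$ is arbitrary. A vector has $k$ pieces if it is constant on each block of a partition into at most $k$ intervals. We set

$$E_k(f)=N^{-1}\min\{\|f-g\|^2:\ g\text{ has }k\text{ pieces}\}.$$

*About the noise.* Except in Proposition 4(b), the $\varepsilon_i$ are i.i.d. and centred. For $2<p\le\infty$, $\mathcal M_p(\sigma)$ is the class of centred laws with $L^p$ norm at most $\sigma$.

*About the loss.* The error of the first $m$ ranks is $\mathcal R_m=N^{-1}\|\hat f_m-f\|^2$.

## 3. The main results

### 3.1. The square-root law

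**Theorem 1.** *Let $2<p\le\infty$ and $\delta>0$. There is $C=C(p,\delta)$ such that, for every noise law in $\mathcal M_p(\sigma)$, every $f$ and every $1\le k\le N/4$,*

$$\mathbb E\,\mathcal R_{4k}\le C\Big\{E_k(f)+\sigma^2\Big(\frac kN\Big)^{\frac12-\frac1p-\delta}\Big\}.$$

**Theorem 2.** *Let $2<p\le\infty$ and $\delta>0$. There are $c>0$ and $k_0$, depending only on $\delta$, with the following properties.*

*(a) If $k\ge k_0$ and $N\ge k_0k$, there are a signal with $k$ pieces and a two-point law in $\mathcal M_p(\sigma)$ for which*

$$\mathbb E\min_{1\le m\le N}\mathcal R_m\ge c\,\sigma^2\Big(\frac kN\Big)^{\frac12-\frac1p+\delta}.$$

*(b) For large $N$, there are a two-point law in $\mathcal M_p(\sigma)$ and a monotone signal with $k_0$ pieces, both depending on $N$, as follows. All jumps of the signal lie in the first half of the grid, and the jump at $\lfloor N/2\rfloor$ has size at least $c\sigma N^{-1/4+1/(2p)-\delta}$. With probability tending to one, all breakpoints of rank at most $N^{1/2-\delta}$ lie in the last quarter of the grid.*

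The idea behind Theorem 1 is as follows. A long block can cross a stretch by many small merges only if that stretch is still finely divided. We show that the noise itself delays the crossing until few boundaries remain.

Let $s^2$ be the best sub-Gaussian variance proxy of the noise. Details larger than $u$ have frequency at most about $e^{-u^2/2s^2}$. Now tilt the noise law exponentially at the point where the sub-Gaussian bound is tight, and let $h$ be the tilted mean. A stretch of $a$ points that looks like a sample from the tilted law is a plateau of strength $u=|h|\sqrt a$. Its probability is again about $e^{-u^2/2s^2}$. This tilt also governs the extremes of multiscale scan statistics, as in Kabluchko and Wang [13].

The main step is to prove that the greedy algorithm assembles such a plateau and must pay almost its full strength to erase it. When it does so, no cheaper merge is available anywhere.

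The length $a$ must be an integer. Rounding it costs a factor $e^\Lambda$, where $\Lambda=h^2/2s^2$. Truncating the noise at probability about $(k/N)^{1/2}$ balances this factor against the energy of the discarded values, and gives the square root. Theorem 2 shows that this cost is real. When the noise consists of rare spikes of equal height, a descending staircase lets a single block absorb them from left to right.

### 3.2. A fixed noise distribution

**Theorem 3.** *Fix a centred noise law. The following bounds hold for every $f$ and every $1\le k\le N/4$.*

*(a) If the law has finite variance, then $\mathbb E\,\mathcal R_{4k}\le CE_k(f)+\omega(k/N)$. Here $C$ is absolute, $\omega$ depends only on the law, and $\omega(t)\to0$ as $t\to0$.*

*(b) If the law is sub-Gaussian and $\delta>0$, then $\mathbb E\,\mathcal R_{4k}\le C\{E_k(f)+(k/N)^{1-\delta}\}$, where $C$ depends only on the law and on $\delta$.*

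### 3.3. Two points of comparison

Part (a) below is the benchmark for Theorems 1 and 2, and its proof is standard. Part (b) shows that the common distribution of the errors is needed.

**Proposition 4.** *(a) Let $2<p<\infty$ and let the noise law belong to $\mathcal M_p(\sigma)$. The least squares fit $\tilde f_k$ with $k$ pieces satisfies*

$$N^{-1}\mathbb E\|\tilde f_k-f\|^2\le C_p\{E_k(f)+\sigma^2(k/N)^{1-2/p}\}.$$

*(b) Let $f=1/100$ on the first half of the grid and $f=0$ on the second. There are independent symmetric errors bounded by $2$ such that $\min_m\mathcal R_m\ge c$ almost surely for all large $N$, with $c>0$ absolute.*

## 4. Applications and discussions

*Prediction.* Let the clean curve $F$ be random and independent of the noise. Suppose that the response has conditional mean $r(F)$, with $|r(u)-r(v)|\le(N^{-1/2}\|u-v\|)^\beta$ and $0<\beta\le1$. Then $r(\hat f_{4k})$ is a function of the first $4k$ ranks, and Jensen's inequality gives

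$$\mathbb E\big(r(\hat f_{4k})-r(F)\big)^2\le(\mathbb E\,\mathcal R_{4k})^\beta .$$

By Theorem 3(a), these ranks asymptotically retain all the information needed for prediction if the noise has a fixed law with finite variance, $k/N\to0$ and $\mathbb E\,E_k(F)\to0$. The curves need not be aligned.

*Curves of bounded variation.* If $f$ has total variation at most $V$, then $E_k(f)\le V^2/k^2$. For a fixed sub-Gaussian law, Theorem 3(b) with $k\asymp N^{1/3}$ gives the error $O(N^{-2/3+\delta})$. Up to $\delta$, this is the classical Gaussian minimax exponent.

*Location of sharp features.* Suppose that $f$ has a jump of size $\Delta$ and is constant on $\ell$ points on each side. If these $2\ell$ points lie in one block of $\mathcal P_m$, then $N\mathcal R_m\ge\ell\Delta^2/2$. Consider step signals with a bounded number of pieces, noise bounded by one, and a jump between two pieces of length proportional to $N$.

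- By Theorem 1, the first ranks locate the jump within $o(N)$ points if $\Delta\ge N^{-1/4+\delta}$.
- By Theorem 2(b), they can miss a jump of size $N^{-1/4-\delta}$.
- By Proposition 4(a) with $p$ large, least squares locates it if $\Delta\ge N^{-1/2+\delta}$.

## Conclusion

Under any fixed i.i.d. noise of finite variance, the first ranks of the Bagidis signature consistently recover signals that are well approximated by step functions. Uniformly over a moment class, their remainder is the square root of the least squares bound, up to an arbitrarily small loss in the exponent. We have not identified the logarithmic factors hidden in this loss. Our lower bound also uses several jumps, so it leaves open the worst case for a single jump.

## Appendix A. Proofs

The positive constants $C$ and $c$ may vary between occurrences. We put $z_v(X)=|X|^{1/2}\bar v_X$. The distance between two intervals is the number of points strictly between them. For adjacent $X,Y$ and $n=\min(|X|,|Y|)$,

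$$\sqrt{n/2}\,|\bar v_X-\bar v_Y|\le|d_v(X,Y)|\le\sqrt n\,|\bar v_X-\bar v_Y|,\qquad d_v(X,Y)^2\le z_v(X)^2+z_v(Y)^2\le\|v\|^2_{X\cup Y}.\tag{A.1}$$

Let $Mv(i)$ be the largest mean of $v^2$ over an interval containing $i$. The Hardy–Littlewood inequality reads

$$\#\{Mv>\kappa\}\le2\|v\|^2/\kappa.\tag{A.2}$$

The standard sub-Gaussian inequalities that we use can be found in [14].

### A.1. Accounting for the merges

Fix $g$ with $k\le N/4$ pieces. Put $w=\chi-g$, $D=\lceil N/k\rceil$ and $L=\log D$. Cut the pieces of $g$ into at most $2k$ *cells* of at most $D$ points, and let $g_J$ be the value of $g$ on the cell $J$. A block is *pure* if it lies in one cell, and *mixed* otherwise.

Consider the merges leading to $\mathcal P_{4k}$. A *bite* joins a mixed block $S$ to a pure block $R$ whose other neighbour $R'$ lies in the same cell as $R$. Any other merge with a mixed result is *exceptional*. The *loss* of a merge is $d_g^2$. For a bite, set

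$$\Gamma_v=d_v(S,R)^2+d_v(R,R')^2 .$$

Let $W(v)$ be the maximum of $\sum_Xz_v(X)^2$ over partitions into at most $20k$ intervals. The next lemma compares each merge with one available inside a piece of $g$, a device also used in [12].

**Lemma 5.** *There are at most $6k$ exceptional merges, and*

$$\|\hat f_{4k}-g\|^2\le51\,W(w)+\sum_{\rm bites}d_g(S,R)^2 .$$

*Each bite has loss at most $2\Gamma_w$, and $\sum_{\rm bites}\Gamma_v\le4\|v\|^2$ for every $v$. In particular, $\|\hat f_{4k}-g\|^2\le59\|w\|^2$.*

*Proof.* Fewer than $2k$ merges join pure blocks of different cells. Only these increase the number of mixed blocks, so fewer than $2k$ merges join two mixed blocks. Every other exceptional merge absorbs the last pure block of a cell. This proves the count.

At a stage with $j>4k$ blocks, there are at least $\lfloor j/2\rfloor-(k-1)\ge j/4$ disjoint adjacent pairs on whose union $g$ is constant. The next merge therefore has

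$$d_\chi^2\le4\|\Pi_jw\|^2/j\le4W(w)/k .$$

The last step follows by keeping the $k$ blocks with the largest $z_w^2$. The exceptional wavelets are orthonormal and constant on a common partition into at most $18k+1$ intervals, so their $d_w^2$ sum to at most $W(w)$. Their losses thus sum to at most $50W(w)$. The displayed bound follows, since $\|\hat f_{4k}-g\|^2$ equals $\|\Pi_{4k}w\|^2$ plus the sum of all losses.

For a bite, greediness gives $|d_\chi(S,R)|\le|d_\chi(R,R')|=|d_w(R,R')|$. Hence its loss is at most $2\Gamma_w$.

The terms $d_v(S,R)^2$ sum to at most $\|v\|^2$, and the blocks $R$ are disjoint. For bites in one direction in one cell, each $R'$ lies inside the next $R$, so these $R'$ are disjoint too. Now use (A.1). □

**Lemma 6.** *The bites can be divided into at most $CkL$ single bites and at most $CkL$ groups, called sweeps, each performed by one growing block $S$. For every sweep of non-zero loss, there are $\mu\ne0$ and an interval $Q$ of $x$ points in a cell $J$ such that:*

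*(i) the bites on one side of $S$ absorb exactly $Q$;*

*(ii) from the start to the end of the sweep, $|S|\ge100x$ and $|\bar g_S-g_J-\mu|\le|\mu|/50$;*

*(iii) the total loss is at most $6x\mu^2$, and each bite in $Q$ has loss at least $|R|\mu^2/2$.*

*Proof.* Form maximal chains of bites in which each bite enlarges the result of the previous one. A chain starts from the result of an exceptional merge, so there are at most $6k$ chains. On each side, a chain stays within one cell, so its block grows by at most $2D$.

From the current block $S_0$ of a chain, take as many bites as possible with total length at most $|S_0|/100$. They form a sweep. Declare the next bite single, and repeat. Each complete round multiplies the size by more than $1.01$, so a chain has at most $CL$ rounds.

Let a sweep absorb $x$ and $x'$ points on its two sides. Let $\mu$ and $\mu'$ be the differences between $\bar g_{S_0}$ and the values of $g$ there, labelled so that $x\mu^2\ge x'\mu'^2$. During the sweep, $|\bar g_S-\bar g_{S_0}|$ is at most

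$$\vartheta=(x|\mu|+x'|\mu'|)/|S_0|\le(x+\sqrt{xx'})\,|\mu|/|S_0|.$$

Thus $\vartheta\le|\mu|/50$ and $x'\vartheta^2\le x\mu^2$. The total loss is at most $x(|\mu|+\vartheta)^2+x'(|\mu'|+\vartheta)^2\le6x\mu^2$. The lower bound in (iii) follows from (ii). □

### A.2. Obstacles created by the noise

A *crossing* of an interval $Q$ is a sequence of merges $(S_i,R_i)$ with $S_{i+1}\supset S_i\cup R_i$, in which the $R_i$ are consecutive intervals, absorbed on the same side, that all meet $Q$ and together cover it. At the time of the $i$-th merge, the other neighbour $R_i'$ of $R_i$ lies inside $R_{i+1}$ whenever the latter is defined.

We say that $Q$ is *$\mu$-resistant at level $\alpha$* if the following holds. In every crossing for which all $|S_i|\ge|Q|$, and the numbers $\bar\chi_{S_i}-\alpha$ are all at least $\mu$ or all at most $-\mu$, some $R_i$ contains at least $|Q|/10$ points of $Q$.

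**Lemma 7.** *Given $B,\mu>0$, there are $c,x_0>0$ with the following property. Let $|Q|=x\ge x_0$ and $\chi=\alpha+\xi+e$ on $Q$. Assume that the $\xi_i$ are i.i.d. and centred with $\mathbb E\exp(\xi_i^2/B^2)\le2$, and that $|e|\le e^*$ for a deterministic $e^*$ with $\|e^*\|_Q^2\le cx$. Then $Q$ is $\mu$-resistant at level $\alpha$ on an event that depends only on $\xi$ in $Q$ and has probability at least $1-\exp(-c\log^2x)$.*

*Proof.* Take $\alpha=0$ and consider crossings with $\bar\chi_{S_i}\le-\mu$. The other sign is treated in the same way. Put $\eta=\mu/100$.

By Cantelli's inequality, $P(\xi_i\ge-\eta)\ge c$. Together with the tail bound, this gives $v\in[0,C]$ with $P(|\xi_i-v|\le\eta)\ge c$. Let $t$ be a large integer depending on $B$ and $\mu$. Call an interval $I$ of $t^2$ points in the middle half of $Q$ a *wall* if:

1. $|\xi-v|\le\eta$ on $I$;
2. $z_\xi(X)^2\le\eta^2\max\{t/2,\ |X|,\ \mathrm{dist}(X,I)\}$ for every interval $X\subset Q\setminus I$;
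3. $M(e^*\mathbf 1_Q)\le\eta^2$ on $I$.

*A wall exists.* By (A.2), condition 3 excludes at most $x/4$ positions if the constant in the hypothesis on $e^*$ is small. Among the others, choose $cx/\log^2x$ whose neighbourhoods of radius $2\log^2x$ are disjoint.

For $t$ large, a union bound over lengths and distances shows that condition 2 holds inside a given neighbourhood with probability at least $1/2$. Independently, condition 1 has probability at least $c^{t^2}$. These trials are independent, so one succeeds except with probability $\exp(-cx/\log^2x)$. The rest of condition 2 holds if $z_\xi(X)^2\le\eta^2\log^2x$ for all $X\subset Q$. This fails with probability at most $2x^2\exp(-c\log^2x)$.

*A wall gives resistance.* Suppose that every absorbed block has fewer than $x/10$ points in $Q$. If an absorbed block $R$ meets $I$, then $R\cup R'\subset Q$. We exhibit a merge that violates $|d_\chi(S,R)|\le|d_\chi(R,R')|$.

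First, $R\cup R'\subset I$ is impossible. Indeed $|\chi-v|\le2\eta$ on $I$, so we would have $|d_\chi(R,R')|\le4\eta|R|^{1/2}$ and $|d_\chi(S,R)|\ge(\mu-2\eta)(|R|/2)^{1/2}$.

Write $\theta=|R\cap I|/|R|$ and $\theta'=|R'\cap I|/|R'|$. Consider the first absorbed block that meets $I$.

- If it leaves at most $t$ points of $I$, take it as $R$. Then $|R|\ge t^2-t$ and $|R'\cap I|\le t$.
- Otherwise, by the previous paragraph, at most two further blocks cover the rest of $I$. Take one with $|R|\ge t/2$. It starts inside $I$, so $\theta'\le\theta$.

In both cases, for $t$ large,

$$|d_{v\mathbf 1_I}(R,R')|\le|R|^{1/2}(v\theta+\eta).$$

Put $y=\chi-v\mathbf 1_I$ and let $X\in\{R,R'\}$. Split $X$ into its part in $I$ and at most two other parts. Conditions 1–3 give

$$\min(|X|,|R|)^{1/2}|\bar y_X|\le(1+2+\sqrt2)\,\eta|R|^{1/2}\le5\eta|R|^{1/2}.$$

Hence $|d_\chi(R,R')|\le|R|^{1/2}(v\theta+11\eta)$.

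On the other hand, $(|S|/(|S|+|R|))^{1/2}\ge\max(1-|R|/x,\,2^{-1/2})$. For large $x$ it follows that

$$|d_\chi(S,R)|\ge|R|^{1/2}\Big(v\theta-\frac{vt^2}x+\frac{\mu-5\eta}{\sqrt2}\Big)\ge|R|^{1/2}\Big(v\theta+\frac\mu2\Big).$$

This is the required violation. □

The next lemma is deterministic. It shows that a plateau with resistant surroundings cannot be erased gradually.

Fix $0<\delta\le1/100$ and an interval $A$ of $a$ points. Put $t=a/\delta$ and $r_j=40^j\lfloor\delta a/40^8\rfloor$ for $1\le j\le7$. On each side of each of the two edges of $A$, take the points numbered $r_j+1,\dots,2r_j$ from that edge. These are the 28 *test intervals* of $A$.

**Lemma 8.** *Let $\eta>0$ be small enough in terms of $\delta$. Let $h\ne0$, $\zeta=|h|\sqrt a$ and $y=\chi-\alpha-h\mathbf 1_A$, with $A$ at distance more than $2t$ from the ends of the grid. Run the algorithm until $A$ lies in a block of at least $2a$ points. Assume that:*

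*(a) every block $X$ present so far within distance $2t$ of $A$ satisfies $\min(|X|,t)^{1/2}|\bar y_X|\le\eta\zeta$;*

*(b) if $128\eta^2a\ge1$, each test interval is $|h|/4$-resistant, at level $\alpha+h$ inside $A$ and at level $\alpha$ outside.*

*Then some merge involves a block of fewer than $2a$ points that meets $A$, and has $|d_\chi|\ge(1-5\delta)\zeta$.*

*Proof.* Take $\alpha=0$ and $h>0$. Call a block *inner* if more than half of its points are in $A$, and *outer* otherwise. Inner blocks are consecutive and have fewer than $2a$ points. Over the current blocks, set

$$\Phi=\sum_X\min(|X\cap A|,|X\setminus A|).$$

Initially $\Phi=0$, and at the end $\Phi=a$. By (a), two adjacent blocks within distance $2t$ of $A$ satisfy

$$|d_y|\le2\eta\zeta\quad\text{if one of them has at most }t\text{ points}.\tag{A.3}$$

Call a merge *decisive* if it joins the only inner block to a block of more than $t$ points. We claim that $\Phi\le\delta a$ as long as no decisive merge has occurred.

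The claim implies the lemma. A decisive merge must occur, and at the first one the inner block differs from $A$ by at most $\delta a$ points. Its detail for $h\mathbf 1_A$ is at least $(1-2\delta)^2\zeta$ in absolute value, and (A.3) completes the bound.

*Step 1: growth of $\Phi$ in one merge.* Merging two blocks of the same type leaves $\Phi$ unchanged. Let a non-decisive merge join an inner $X$ to an outer $Y$. It increases $\Phi$ by at most $n=\min(|X|,|Y|)$.

There is an adjacent pair of the same type to which (A.3) applies: either two inner blocks, or $Y$ and its other neighbour. This pair has $|d_\chi|\le h\sqrt\Phi+2\eta\zeta$. If $n\ge4\Phi$, then $|d_\chi(X,Y)|\ge h\sqrt n/2-2\eta\zeta$. Greediness therefore gives $n\le8\Phi+128\eta^2a$ in all cases, and so

$$\Phi_{\rm new}\le9\Phi+128\eta^2a.\tag{A.4}$$

If $128\eta^2a<1$, the integer $\Phi$ stays at zero and the claim holds. Otherwise, since $\eta$ is small, $r_1\ge c(\delta)a\ge128\eta^2a$.

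*Step 2: special merges.* Say that a block *straddles* an edge of $A$ if it has points on both sides of that edge. The following merges are called *special*:

- the two merges that erase the edges of $A$;
- a merge of two straddling blocks;
- the absorption by a straddling block of the last block contained in $A$;
- on each side, the absorption by a straddling block of a block disjoint from $A$, longer than $t$, and at distance less than $a$ from $A$.

There are at most six special merges.

For an edge $\tau$, let $o_\tau$ be the smaller of the numbers of points that its straddling block has on the two sides of $\tau$. Put $o_\tau=0$ if there is no such block. The sum of the two $o_\tau$ is at least $\Phi$, with equality if $\Phi<a$.

Let $T_j$ be the first merge after which some $o_\tau\ge2r_j$. If the claim fails, then $T_7$ occurs before any decisive merge. Just before $T_j$ we have $\Phi<4r_j$, and just after it (A.4) gives $\Phi\le37r_j<a$.

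We shall find a special merge, no later than $T_j$, after which some $o_\tau>r_j$. For $j\ge2$ it must come after $T_{j-1}$, because $37r_{j-1}<r_j$. This gives seven special merges, which is impossible.

*Step 3: finding the special merge.* Let $\tau$ be the edge that defines $T_j$. The block straddling $\tau$ then covers both test intervals of index $j$ at $\tau$. If it entered both at the same merge, that merge erased $\tau$ and is special.

Otherwise let $Q$ be the test interval that it entered later. At each merge of the crossing of $Q$, the straddling block $S$ has fewer than $2r_j$ points on the side of $Q$ and more than $r_j$ on the other side. If $Q\subset A$, at most $2/3$ of $S$ lies in $A$. If $Q$ is outside $A$, at least $1/3$ of $S$ lies in $A$; when $S\supset A$, this follows from $\Phi<4r_j$. Also, (a) gives $|\bar y_S|\le\eta\zeta/\sqrt{r_1}\le h/12$.

By (b), the crossing contains a merge $(S,R)$ with $|R|\ge r_j/10$, and after it $o_\tau>r_j$. Suppose that this merge is not special. Then $|R|\le t$, and $R$ and $R'$ are both inside $A$ or both outside. By (A.3),

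$$|d_\chi(R,R')|\le2\eta\zeta,\qquad|d_\chi(S,R)|\ge(r_j/20)^{1/2}h/3-2\eta\zeta .$$

For small $\eta$, this contradicts greediness. □

### A.3. The central inequality

Let $0<\delta\le1/100$, $B\ge3$ and $s>0$. A centred law $P$ satisfies condition (T) if $\log\mathbb E_Pe^{\lambda\varepsilon}\le\lambda^2s^2/2$ for all $\lambda$, and there is a law $\tilde P$ with mean $h$ such that, with $\Lambda=h^2/2s^2$,

$$\mathrm{KL}(\tilde P\,\|\,P)\le(1+\delta)\Lambda,\qquad|h|\ge s/B,\qquad\mathbb E_{\tilde P}\exp\frac{(\varepsilon-h)^2}{B^2s^2}\le2.\tag{T}$$

**Lemma 9.** *Let $\chi=g+e+\varepsilon$, where $g$ has $k\le N/4$ pieces and the $\varepsilon_i$ are i.i.d. with a law satisfying (T). Assume that $|e|\le e^*$ for a deterministic $e^*$; the vector $e$ may depend on $\varepsilon$. Then*

$$\mathbb E\|\hat f_{4k}-g\|^2\le C(B,\delta)\big\{\|e^*\|^2+k\,s^2\exp(\Lambda)\,D^{18\delta}\big\}.$$

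*Proof.* Scale so that $s=1$. By the last bound of Lemma 5, we may assume that $D$ is large. We choose small constants $\eta$, then $\mu_0$, then $\kappa$, all depending only on $B$ and $\delta$.

An interval $Q$ of $x$ points inside a cell is *long* if $x\ge\exp(\Lambda)D^{5\delta}$. It is *disturbed* if $Me^*>\kappa$ on at least $x/8$ of its points. For a long $Q$, let $a$ be the largest integer with $a\Lambda\le(1-4\delta)\log x$, and put $\zeta=|h|\sqrt a$. Then

$$\delta L\le\log x-\Lambda-4\delta L\le\zeta^2/2\le L,\qquad1\le a\le B^2\zeta^2.\tag{A.5}$$

*Step 1: bounds on the noise.* A fixed partition into $j$ intervals has $\mathbb E\exp(\sum_Xz_\varepsilon(X)^2/4)\le2^{j/2}$. There are at most $\exp(CkL)$ partitions in the definition of $W$. Hence $\mathbb EW(\varepsilon)\le CkL$.

For a cell $J$, let $T_J$ be the maximum of $\min(|X|,D)\bar\varepsilon_X^2$ over intervals $X$ with an endpoint in $J$ or next to it. Use a union bound for lengths up to $D$. For greater lengths, use Doob's inequality for the reverse martingale of means. This gives $P(T_J>v)\le CD^2e^{-v/2}$, so $\mathbb ET_J^2\le CL^2$. By (A.1), every bite in $J$ has $\Gamma_\varepsilon\le8T_J$.

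Next, let $Q$ be long and put $u=(1-6\delta)\zeta$. We claim that, except with probability $e^{-cL^2}$,

$$Q\text{ contains at most }n_0:=CL^2\exp(\Lambda)D^{17\delta}\text{ disjoint adjacent pairs with }|d_\varepsilon|\ge u.\tag{A.6}$$

Cut $Q$ into windows of $\ell=\lfloor e^{(1-\delta)u^2/2}\rfloor$ points, the last one possibly shorter. With probability at least $3/4$, all intervals in a given window have $|z_\varepsilon|\le3u$. On that event, shrink the two members of a pair towards their common edge until their lengths have the form $\lceil(1+u^{-2})^j\rceil$. This changes $d_\varepsilon$ by at most $C$. There are at most $C\ell u^8$ shrunken pairs, and each exceeds $u-C$ with probability at most $2e^{-(u-C)^2/2}$.

A window therefore contains a pair with $|d_\varepsilon|\ge u$ with probability at most $1/2$. Scanning from the left and restarting after each such pair, it contains $j$ disjoint ones with probability at most $2^{-j}$. At most one pair of a disjoint family crosses each window boundary. Finally, (A.5) gives $x/\ell\le C\exp(\Lambda)D^{17\delta}$. This proves (A.6).

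*Step 2: plateaus exist.* Let $Q$ be long and undisturbed. Each half of $Q$ contains at least $cx/L^4$ intervals $A$ of $a$ points, each containing a point where $Me^*\le\kappa$, whose neighbourhoods of radius $L^4$ are disjoint and lie in that half.

Put $\xi=\varepsilon-h\mathbf 1_A$. Call $A$ a *plateau* if:

- $|z_\xi(X)|\le\eta\zeta/4$ for every interval $X$ in its neighbourhood;
- when $128\eta^2a\ge1$, the events of Lemma 7 for $\xi$, with $\mu=1/(4B)$, hold on its 28 test intervals.

Give the noise the law $\tilde P$ on $A$ and $P$ elsewhere. Then $\xi$ is centred, and i.i.d. on each test interval. By (A.5), the first condition has probability tending to one as $D\to\infty$. When the second condition applies, the test intervals have at least $c(\delta)a$ points, which is arbitrarily large for small $\eta$. The squared norm of $e^*$ on each is at most $3a\kappa$. Lemma 7 thus applies, and $A$ is a plateau with probability at least $1-\delta$.

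For probability measures $\nu,\nu'$ and an event $G$, we have $\mathrm{KL}(\nu'\|\nu)\ge\nu'(G)\log(1/\nu(G))-\log2$. Under the true law, $A$ is therefore a plateau with probability at least

$$\exp\Big(-\frac{(1+\delta)a\Lambda+\log2}{1-\delta}\Big)\ge c\,x^{-1+2\delta}.$$

These events are independent. Both halves of $Q$ contain a plateau, except with probability $2\exp(-cx^{2\delta}/L^4)$.

*Step 3: good cells.* Call a cell $J$ *good* if $T_J\le L^2$ and every long $Q\subset J$ has these properties:

- $\|\varepsilon\|_Q^2\le Cx$, and (A.6) holds;
- if $Q$ is undisturbed, it has a plateau in each half and is $\mu_0/2$-resistant at level $g_J$.

An undisturbed $Q$ has $\|e^*\|_Q^2\le\kappa x$, so Lemma 7 applies to it. There are at most $D^2$ choices of $Q$. Hence a cell is bad with probability at most $e^{-cL^2}$.

*Step 4: selecting bites.* We select all single bites of Lemma 6. From each sweep of non-zero loss, we select bites that absorb at least a tenth of its interval $Q$. By Lemma 6(iii) and Lemma 5,

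$$\sum_{\rm bites}d_g^2\le C\sum_{\rm selected}d_g^2\le C\|e^*\|^2+C\sum_{\rm selected}\Gamma_\varepsilon .\tag{A.7}$$

In a bad cell we select all bites. They contribute at most $8DT_J$ to the last sum, and $\mathbb E(DT_J\mathbf 1_{\{J\text{ bad}\}})\le C$. Single bites in good cells contribute at most $CkL^3$. For a sweep in a good cell there are four cases.

*Case 1: $Q$ is not long.* Select all its bites. They contribute at most $8L^2\exp(\Lambda)D^{5\delta}$.

*Case 2: $Q$ is long and disturbed.* Select all its bites. Only the last $R'$ leaves $Q$, and $\bar\varepsilon_S^2\le T_J/x$. By (A.1), they contribute at most $C(\|\varepsilon\|_Q^2+T_J)\le Cx$. The intervals $Q$ are disjoint, so by (A.2) all these sweeps together contribute at most $C\|e^*\|^2/\kappa$.

*Case 3: $Q$ is long and undisturbed, and $|\mu|\ge\mu_0$.* During the sweep, $|\bar\varepsilon_S|\le L/\sqrt x$ and $|\bar e_S|\le\sqrt{2\kappa}$. By Lemma 6(ii), $\bar\chi_S-g_J$ has constant sign and modulus at least $\mu_0/2$. Resistance provides one bite of at least $x/10$ points. We select it, at a cost of at most $8L^2$.

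*Case 4: $Q$ is long and undisturbed, and $|\mu|<\mu_0$.* Let $A$ be a plateau in the half of $Q$ that is absorbed first. We apply Lemma 8 with $\alpha=g_J$. Condition (b) holds because $|h|\ge1/B$.

To check (a), note that until the end of the sweep, a block $X$ within distance $2t$ of $A$ either lies in $Q$ or is the growing block. We have $y=(g-g_J)+e+\xi$ and $t\le B^2\zeta^2/\delta$. The three terms contribute to $\min(|X|,t)^{1/2}|\bar y_X|$ as follows.

- The term $g-g_J$ contributes at most $2\mu_0\sqrt t$.
- The term $e$ contributes at most $2\sqrt{\kappa t}$, since $\|e^*\|_X^2\le\kappa(|X|+3t)$.
- The term $\xi$ contributes at most $\eta\zeta/4$. For $|X|\le L^4/2$, this follows from the definition of a plateau. For longer $X$, it follows from $|\bar\xi_X|\le C/L$, which is a consequence of $T_J\le L^2$ and (A.5).

So (a) holds when $\mu_0$ and $\kappa$ are small.

Consider the stage just before the merge given by Lemma 8. The sweep has not yet reached the second half of $Q$, and by greediness every adjacent pair has $|d_\chi|\ge(1-5\delta)\zeta$. A pair inside $Q$ then has $|d_\varepsilon|\ge u$ or $|d_e|\ge\delta\zeta$. By (A.1), (A.5) and (A.6), at most $C(n_0+\|e^*\|_Q^2/L)$ blocks lie inside $Q$.

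Select the bites that meet the second half of $Q$. Each absorbs a union of these blocks, so together they contribute at most $CL^2n_0+CT_J\|e^*\|_Q^2/L$.

There are at most $CkL$ sweeps, their intervals are disjoint, and $\mathbb ET_J\le CL$. The expectation of (A.7) is therefore at most $C(\|e^*\|^2+kL^3n_0)$. Lemma 5 and the bound $W(w)\le2\|e^*\|^2+2W(\varepsilon)$ finish the proof. □

### A.4. Proofs of Theorems 1 and 3

**Lemma 10.** *Let $P$ be centred, non-degenerate and sub-Gaussian, with $K(\lambda)=\log\mathbb E_Pe^{\lambda\varepsilon}$ and $s^2=\sup_{\lambda\ne0}2K(\lambda)/\lambda^2$. For each $\delta$, condition (T) holds for some $B$. If $P$ has bounded support, $B$ can be chosen to depend on $\delta$ only.*

*Proof.* Take $s=1$ and choose $\lambda\ne0$ with $K(\lambda)\ge\lambda^2/(2+2\delta)$. Let $d\tilde P=e^{\lambda\varepsilon-K(\lambda)}dP$, so that $h=K'(\lambda)$. Convexity gives $|h|\ge|\lambda|/4$, and

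$$\mathrm{KL}(\tilde P\|P)=\lambda h-K(\lambda)\le\lambda h-\frac{\lambda^2}{2+2\delta}\le(1+\delta)\frac{h^2}2 .$$

The law $\tilde P$ is sub-Gaussian, which proves the first statement.

Now let $P$ have bounded support, so that $K(\lambda)/\lambda^2\to0$ at infinity. Let $c_0=c_0(\delta)$ be small. If the supremum is attained at some $|\lambda|\ge c_0$, use that $\lambda$. The non-negative function $\theta^2/2-K(\theta)$ vanishes there, so $h=\lambda$ and

$$K(\lambda+\theta)-K(\lambda)-\theta h\le\theta^2/2\quad\text{for all }\theta .$$

Thus $\tilde P$ has variance proxy one.

Otherwise the supremum is approached on $0<|\lambda|\le c_0$. Since $s=1$, $|K'''|$ is bounded on $[-1,1]$ by an absolute constant. Hence $2K(c_0)/c_0^2\ge1-Cc_0$, and we may take $\lambda=c_0$. The density of $\tilde P$ is then at most $e^{c_0\varepsilon}$, and the Cauchy–Schwarz inequality bounds its sub-Gaussian norm by an absolute constant. □

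Theorem 3(b) follows from Lemmas 9 and 10, with $g$ a best approximation of $f$ and $e^*=|f-g|$. The noiseless case is covered by Lemma 5.

*Truncation.* Let $b>0$ satisfy $\pi:=P(|\varepsilon_1|>b)\le1/2$, and put $V_b=\mathbb E(\varepsilon_1^2\mathbf 1_{\{|\varepsilon_1|>b\}})$. Let $\nu$ be the mean of $\varepsilon_1$ given $|\varepsilon_1|\le b$. Then $\nu^2\le4\pi V_b$. We can represent the noise as

$$\varepsilon_i=(1-\beta_i)(\varepsilon_i'+\nu)+\beta_i\varepsilon_i'',$$

with all variables on the right independent. Here $\beta_i$ is Bernoulli with parameter $\pi$, while $\varepsilon_i'+\nu$ and $\varepsilon_i''$ have the laws of $\varepsilon_1$ given $|\varepsilon_1|\le b$ and given $|\varepsilon_1|>b$.

Then $\chi=g+e+\varepsilon'$, where $|e|\le e^*:=|f-g|+|\nu|+2\beta|\varepsilon''|$ and $e^*$ is independent of $\varepsilon'$. Suppose that $\varepsilon'$ is non-degenerate, and let $s$, $h$ and $\Lambda$ refer to its law. Conditioning on $e^*$ and applying Lemmas 9 and 10 gives

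$$\mathbb E\,\mathcal R_{4k}\le C(\delta)\big\{E_k(f)+V_b+s^2\exp(\Lambda)\,D^{-1+18\delta}\big\}.\tag{A.8}$$

For Theorem 3(a), take $\delta=1/100$. For fixed $b$, the last term tends to zero as $k/N\to0$, and $V_b\to0$ as $b\to\infty$.

*Proof of Theorem 1.* We may assume that $\sigma=1$ and $\delta\le1/100$. We may also assume that $p<\infty$, since the case $p=\infty$ follows by taking $p$ large, and that $D$ is large, by Lemma 5.

Put $b_j=D^{-1/4}(1+\delta)^j$. Let $j\ge0$ be the smallest index such that

$$P(b_i<|\varepsilon_1|\le b_{i+1})<D^{-1/2}\quad\text{for all }i\ge j,$$

and take $b=b_j$. At most $CL$ of these bins start below $D$, and $P(|\varepsilon_1|>D)\le D^{-2}$. Hence

$$\pi\le CLD^{-1/2},\qquad V_b\le\pi^{1-2/p}\le CLD^{-1/2+1/p},\qquad|\nu|\le2\pi^{1-1/p}\le\delta b_0 .$$

The last inequality uses $p>2$.

If $j=0$, then $\mathbb E\varepsilon_1^2\le D^{-1/2}+V_b$, and Lemma 5 gives the theorem.

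If $j\ge1$, the bin $(b/(1+\delta),b]$ has probability at least $D^{-1/2}$. In particular, $\varepsilon'$ is non-degenerate. Markov's inequality and Hoeffding's lemma give $s\le b\le2D^{1/(2p)}$. Moreover,

$$D^{-1/2}\le P\big(|\varepsilon_1'|\ge(1-2\delta)b\big)\le2\exp\big(-(1-2\delta)^2b^2/2s^2\big).$$

Since $|h|\le(1+\delta)b$, we get $\exp(\Lambda)\le CD^{1/2+4\delta}$. The last term of (A.8) is thus at most $CD^{-1/2+1/p+22\delta}$. Replace $\delta$ by $\delta/22$. □

### A.5. Proof of Theorem 2

*The construction.* Fix an integer $q>\max(8,1/\delta)$ and put $\gamma=1/(8q)$. We first work on $n$ points, with $n\to\infty$. Set

$$\rho=n^{-1/2-\gamma},\quad b=n^{3/8},\quad\ell=n^{1/2+2\gamma},\quad w=n^{1/2+7\gamma},\quad\Delta=n^{-1/4-4\gamma},\quad\eta=\tfrac12\Delta n^{-4\gamma}.$$

These choices give

$$1/b=o(\eta),\qquad\Delta\ell/w=o(\eta),\qquad\sqrt w\,(\Delta+1/b)=o(1).\tag{A.9}$$

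Let $t_j=\lfloor n^{1/2+4\gamma j}/2\rfloor$ for $0\le j\le q$, so that $t_q=\lfloor n/2\rfloor$. Define $f(i)=\Delta\,\#\{j:t_j\ge i\}$. Let $\chi=f+\beta$, where the $\beta_i$ are i.i.d. Bernoulli with parameter $\rho$. Centring the noise does not change the merges.

A point with $\beta_i=1$ is a *spike*. It is *isolated* if no other spike lies within distance $b$. With probability tending to one:

1. there is no spike in $[1,2t_0]$, and every spike is at distance more than $100$ from the other spikes, from the $t_j$ and from $n$;
2. every interval of $\lceil b\rceil$ points contains at most five spikes;
3. every interval of $\lceil\ell\rceil$ points contains an isolated spike.

Indeed, the first two fail with probabilities $O(\rho\sqrt n+n\rho^2)$ and $O(n\rho(\rho b)^5)$. Cutting an interval into parts of length about $3b$ shows that the third fails with probability at most $ne^{-c\rho\ell}$.

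We work on this event. By property 2, every interval $X$ satisfies

$$\bar\beta_X\le5/|X|+5/b.\tag{A.10}$$

Call an isolated spike *protected* if it lies outside $(n-b,n]$ and outside all the zones $(t_j-b,t_j+w]$ with $j\ge1$. These zones are more than $2\ell$ apart, and $t_1\gg\ell$. Hence an interval with no protected spike has at most $2w$ points. It contains at most one $t_j$ with $j\ge1$, and at most $2\ell$ points to the left of that $t_j$.

*The order of the merges.* The algorithm first forms the maximal constant runs of $\chi$. It then joins the two runs at each $t_j$, since these details are $o(1)$, whereas details involving a spike exceed $1/2$. Let $S$ be the block containing the point $1$. From now on $|S|>t_0$.

We show by induction that every protected spike outside $S$ is a block on its own. Let $R$ be the right neighbour of $S$.

If $R$ is a single spike $i$, let $t_j$ be the last step before $i$. Then $\bar f_S-f(i)\ge\Delta t_j/|S|\ge\eta$, so $0<\chi_i-\bar\chi_S\le1-\eta$.

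Otherwise $R$ contains no protected spike, and $100\le|R|\le2w$. By (A.9) and (A.10),

$$|d_\chi(S,R)|\le|R|^{1/2}\big((q+1)\Delta+15/b+5/|R|\big)\le1/2+o(1).$$

In both cases, the next merge has $|d_\chi|\le1-\eta$.

Now let $i$ be a protected spike outside $S$, and let $X\ne S$ be one of its neighbours. Then $|X|\ge b/2$, so $\bar\beta_X\le15/b$. If $X$ is on the right, $\bar f_X\le f(i)$. If it is on the left, it contains no protected spike, so $\bar f_X-f(i)\le2\Delta\ell/w$. By (A.9),

$$|d_\chi(X,\{i\})|\ge1-C/b-2\Delta\ell/w>1-\eta .$$

So only $S$ can absorb $i$, and the induction is complete.

*The error.* Replace $\beta$ by the centred noise $\beta-\rho$. At any stage, one of two things holds.

- The block $S$ has at least $3n/4$ points. The jump at $t_q$ then gives $\|\hat f_m-f\|^2\ge cn\Delta^2$.
- At least $cn/\ell$ protected spikes in the last quarter are blocks on their own. Each contributes $(1-\rho)^2$.

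Therefore

$$\min_m\|\hat f_m-f\|^2\ge c\,n^{1/2-1/q}.$$

Multiply the signal and the noise by $\sigma\rho^{-1/p}/2$. The noise law is then in $\mathcal M_p(\sigma)$, and the bound becomes at least $c\sigma^2n^{1/2+1/p-\delta}$.

For (b), take $n=N$. The block $S$ grows by at most $2w$ points at a time. When it first exceeds $3n/4$ points, at least $cn/\ell\gg n^{1/2-\delta}$ blocks remain, and all remaining breakpoints lie in the last quarter.

For (a), take $\lfloor(k-1)/(q+2)\rfloor$ copies of the construction, of the largest possible common length $n\ge N/k$. Put the remaining points in one constant piece. Add constants to these parts that differ so much that no merge joins two parts before each is a single block. On each copy, the merges then follow the greedy rule for that copy alone. Each copy satisfies properties 1–3 with probability at least $1/2$, and its lower bound then holds at every stage. Summing over the copies proves (a). □

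### A.6. Proof of Proposition 4

(a) Let $g$ be a best approximation of $f$ with $k$ pieces. The least squares inequality $\|\tilde f_k-g\|^2\le2\langle\chi-g,\tilde f_k-g\rangle$ gives

$$\|\tilde f_k-g\|^2\le4W(\chi-g)\le8\|f-g\|^2+8W(\varepsilon).$$

By Hölder's inequality, $W(\varepsilon)\le(20k)^{1-2/p}U^{2/p}$, where $U$ is the maximum of $\sum_X|z_\varepsilon(X)|^p$ over families of disjoint intervals. In such a family, at most one interval with length in $[2^j,2^{j+1})$ starts in a given dyadic interval of length $2^j$. By the inequalities of Doob and Marcinkiewicz–Zygmund, the largest $|z_\varepsilon|^p$ among these intervals has mean at most $C_p\sigma^p$. Summing over positions and scales gives $\mathbb EU\le C_p\sigma^pN$.

(b) Let the noise vanish except at the points $\lfloor N/2\rfloor+101j\le N-100$, $j\ge1$. There it equals $\pm h_j$ with independent fair signs, where $1\le h_1<h_2<\dots\le2$. After the merges of zero detail, the first half is one block $S$. It is followed alternately by gaps and spikes.

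If the neighbour of $S$ is a gap, or a spike joined to the next gap, both means are at most $1/50$ in modulus. The squared detail is then below $1/2$, while any merge with a single spike has squared detail above $4/5$. So $S$ absorbs its neighbour.

If the neighbour of $S$ is a single spike, joining it to the next gap is cheaper than any merge with a later spike. So the next merge involves this spike.

Thus $S$ advances from left to right, and all spikes beyond the first one outside $S$ remain blocks on their own. At each stage, either $S$ covers three quarters of the grid, or at least $cN$ spikes are blocks on their own. In both cases $\mathcal R_m\ge c$. □
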